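# An Approximation Scheme for Persistent Monitoring With Temporal Logic Constraints and Arbitrarily Many Independent Doors of Bounded Refresh Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a team of robots that must satisfy a temporal logic mission and minimize the average time between completions of a monitoring task. The environment contains $d$ doors that follow independent Markov chains, so the resulting Markov decision process has at least $2^d$ states. We show that, inside any accepting end component, a $(1+\varepsilon)$-optimal policy can be computed and executed without enumerating these states. We assume that each door is redrawn from its stationary law with probability at least $1/\tau$ per step. For fixed $\tau$, team size, and number of exits per room, the running time is polynomial in $1/\varepsilon$, in the size of the floor plan, doors, and mission automaton, in the inverse of the smallest stationary probability of a door, and in a given bound on the expected time to move between configurations. On grid-like floor plans with doors of fixed types, the degree of the polynomial is an absolute constant. The method stores basis expansions whose degree does not depend on $\varepsilon$ and recovers the rest of the value function by simulation. The bound on $\tau$ cannot be dropped. When $\tau$ is polynomially large, approximating the optimal cost within any constant factor is PSPACE-hard, for one robot, multistate doors, and a mission given as an automaton.**

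***Index Terms*—Approximate dynamic programming (ADP), approximation scheme, average cost per cycle, Markov decision process (MDP), multilevel simulation, temporal logic.**

## I. Introduction

Linear temporal logic (LTL) is a standard language for robot missions that never terminate. When the robots and their environment form an MDP, a mission is enforced by remaining in an accepting end component of the product of the MDP with an automaton [2]. Many policies do so. Ding *et al.* [3] showed how to find, by dynamic programming, one that minimizes the average cost per cycle (ACPC), where a cycle ends whenever a monitoring task is completed.

Deng, Chen, and Belta [1] applied this formulation to a team moving among rooms whose doors are independent Markov chains. To cope with the size of the MDP, they developed a simulation-based ADP method. Two questions remained. Each iteration of their method takes time linear in the number of MDP states, a number that at least doubles with every door. There is also no bound on the distance between the returned policy and the optimum. Independence of the doors does not resolve either question by itself, because the best route depends on all the doors jointly.

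General guarantees for ADP do not resolve them either. Methods with basis functions have an error floor set by how well the basis fits the value function [4]–[6]. Simulation lookahead has no such floor, but its cost bounds are exponential in the horizon [7], [8]. In persistent monitoring, the relevant horizon is at least the length of a patrol and grows with the required accuracy.

In this paper, we obtain arbitrary accuracy in time polynomial in the number of doors and in the horizon. There are two contributions.

First, we give a randomized approximation scheme for the ACPC problem in an accepting end component (Theorem 2). It requires doors that forget their state with probability at least $1/\tau$ per step. It also requires a bound $D$ on the expected time needed to move between two configurations of the robots and the automaton. For fixed $\tau$, team size, and room degree, the time is polynomial in the size of the instance, $D$, $1/\varepsilon$, and the inverse stationary probabilities of the doors. Every door may be strongly correlated in time. To our knowledge, this is the first such guarantee for this model. It rests on a result of independent interest, which approximates finite-horizon and discounted value functions uniformly over all states (Theorem 1).

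Second, we show that the problem is PSPACE-hard to approximate when $\tau$ is polynomially large and the doors have many states (Theorem 3). Thus, with $D$ polynomial, what makes the problem hard is long memory in the doors and not their number.

The algorithm uses basis functions for a different purpose than usual. They are not required to fit the value function accurately. They only have to capture enough of it that the Bellman update contracts the *remainder*. Polynomials of bounded degree in the door states achieve this. A lookahead of logarithmic depth then recovers the remainder, and multilevel simulation evaluates that lookahead in polynomial time.

## II. Problem Formulation

### A. Door Model

Door $i\in\{1,\dots,d\}$ is a Markov chain on a finite set $S_i$, with $|S_i|\ge2$, transition matrix $P_i$, and stationary law $\pi_i>0$. Each state is labeled open or closed. The doors are independent, unaffected by the robots, and fully observed. We write $X=\prod_iS_i$, $P=\bigotimes_iP_i$, $\pi=\bigotimes_i\pi_i$, and $\pi_i^{\min}=\min_s\pi_i(s)$.

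*Assumption 1 (Refresh time):* There is a given $\tau\ge2$ such that $P_i(s,s')\ge\pi_i(s')/\tau$ for all $i,s,s'$.

Every door with positive transition probabilities satisfies this for some $\tau$. A two-state door that opens with probability $p$ and closes with probability $p'$, where $p+p'\le1/2$, has $\tau=1/(p+p')$. With $\lambda=1-1/\tau$, we have

$$P_i=(1-\lambda)\mathbf 1\pi_i+\lambda P_i', \tag{1}$$

where $P_i'$ is stochastic and preserves $\pi_i$. We say that the door is *refreshed* when it moves according to the first term.

### B. MDP Construction

As in [1], the mission is an LTL formula $\phi=\varphi\wedge\mathsf{GF}\psi$ about the positions of the robots, and $\psi$ is the monitoring task. We take a deterministic Rabin automaton for $\phi$ as part of the input.

A *configuration* $q\in Q$ consists of the robots' positions, their travel clocks, and the automaton state. The product MDP of [1] has states $(q,x)\in Q\times X$ and the following form. In state $(q,x)$, the team selects its next configuration from a nonempty set $\Gamma(q,x)$. The next door state is then drawn from $P(x,\cdot)$. The set $\Gamma(q,x)$ depends on $x$ only through the open/closed status of the doors in a set $\Lambda(q)$, namely those adjacent to the robots.

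Let $\Gamma(q)=\bigcup_x\Gamma(q,x)$, and let $A\ge2$ and $\ell\ge1$ satisfy $|\Gamma(q)|\le A$ and $|\Lambda(q)|\le\ell$ for all $q$. For $\nu$ robots in rooms with at most $\Delta$ exits, we may take $A=(\Delta+1)^\nu$ and $\ell=\nu\Delta$.

We denote by $N$ the size of the tables describing $\Gamma$ and the matrices $P_i$. For fixed $\nu$ and $\Delta$, it is polynomial in the size of the floor plan, the doors, and the automaton, with travel times in unary. Running times count arithmetic operations, square roots, and random draws at unit cost.

The accepting maximal end components (AMECs) can be found without enumerating $X$. The proof is in Appendix A.

*Lemma 1:* Every AMEC has the state set $C\times X$ for some $C\subseteq Q$, and its moves are given by $\Gamma(q,x)\cap C$. These sets $C$ can be computed in time polynomial in $N$.

### C. Optimization Problem

We fix one AMEC, and rename $C$ as $Q$ and $\Gamma\cap C$ as $\Gamma$. The graph with edges $q\to q'\in\Gamma(q)$ is then strongly connected. A policy that induces an irreducible chain on $Q\times X$ satisfies $\phi$ with probability one [2].

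Let $Q_\psi$ be the set of configurations satisfying $\psi$. Let $C_t$ be one plus the number of visits to $Q_\psi$ up to time $t$. The ACPC of a policy $\mu$ is

$$J_\mu(q,x)=\limsup_{t\to\infty}\mathsf E_{q,x}\Big[\frac{t+1}{C_t}\Big].$$

Let $J^\star$ be its infimum over all initial states and all history-dependent policies in the AMEC. The following is the approximate form of [1, Problem 3].

*Problem 1:* Given $\varepsilon\in(0,1)$, find a stationary policy $\mu$ that satisfies $\phi$ with probability one and has $J_\mu\le(1+\varepsilon)J^\star$ from every initial state.

We are given a number $D\ge1$ with the following property. From every state and for every $q'\in Q$, some policy enters $q'$ at a time $\theta\ge1$ with $\mathsf E\theta\le D$. For example, if each edge of the graph can be traversed in expected time $w$ by waiting for the doors, then $D=|Q|w$ is valid. Note that $D$ concerns configurations only. The diameter of the MDP itself is exponential in $d$.

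Let $\mathcal N_R(q)$ be the set of doors that belong to $\Lambda(q')$ for some $q'$ reachable from $q$ in at most $R$ moves. Define

$$\sigma_R=2+\max_q\sum_{i\in\mathcal N_R(q)}\frac1{\pi_i^{\min}},\qquad \bar\sigma=2+\sum_{i=1}^d\frac1{\pi_i^{\min}} .$$

Then $\sigma_R\le\bar\sigma$, and $\bar\sigma=O(d)$ for doors of fixed types.

## III. Approximate Dynamic Programming Approach

### A. Reformulation of the ACPC Problem

Minimizing the ACPC amounts to maximizing the frequency of visits to $Q_\psi$. We approximate this by a discounted problem. For a reward $r:Q\to[0,1]$ and $\gamma\in(0,1)$, let $V$ solve

$$V(q,x)=r(q)+\gamma\max_{q'\in\Gamma(q,x)}g(q',x),\qquad g(q,\cdot)=PV(q,\cdot). \tag{2}$$

The quality of this approximation depends on the span of $V$. The next lemma, proved in Appendix B, bounds it uniformly in $\gamma$.

*Lemma 2:* Let $R_0=\lceil\tau\ln(4d)\rceil$, $b=\max\{1,\max_q|\mathcal N_{R_0}(q)|\}$, and $L_0=\lceil\tau\ln(4b)\rceil$. Then

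$$\max V-\min V\le H:=2(D+2R_0)\,\tau^{\ell L_0}.$$

We compute $g$ by value iteration. Fix a horizon $T\ge1$, and allow $\gamma=1$ as well. For $h:Q\times X\to\mathbb R$, define

$$(Mh)(q,x)=\Big[r(q)+\gamma\max_{q'\in\Gamma(q,x)}h(q',x)\Big]_0^T,$$

where $[\cdot]_0^T$ clips its argument to $[0,T]$. Set $g_0=0$ and $g_t(q,\cdot)=P(Mg_{t-1})(q,\cdot)$. For $t\le T$ the clipping is inactive, so $g_t$ is the exact optimal $t$-stage continuation value.

We use the norm $\|h\|=\max_q\|h(q,\cdot)\|_{L^2(\pi)}$. For any $h$ and $h'$,

$$|Mh-Mh'|(q,x)\le\max_{q'\in\Gamma(q)}|h-h'|(q',x). \tag{3}$$

Bounding the squared maximum by a sum gives $\|Mh-Mh'\|\le\sqrt A\,\|h-h'\|$.

### B. Local Basis Functions of Bounded Degree

Fix a radius $R$ and write $\sigma=\sigma_R$. Let $P_q$ be the product kernel that moves each door in $\mathcal N_R(q)$ by $P_i$ and redraws every other door from $\pi_i$. The *localized Bellman operator* is

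$$(Fh)(q,\cdot)=P_q(Mh)(q,\cdot).$$

For each door, choose an orthonormal basis of $L^2(\pi_i)$ that contains the constant function $1$. Set

$$k=\lceil2\tau\ln(4A)\rceil,\qquad\kappa=1/(16A).$$

Let $\Phi_q$ consist of all products of nonconstant basis functions of at most $k$ distinct doors in $\mathcal N_R(q)$, including the empty product. The family $\Phi_q$ is orthonormal. Since $|S_i|\le1/\pi_i^{\min}$, it has at most $\sigma^k$ members, each bounded in absolute value by $\sigma^{k/2}$.

Let $\Pi$ project $h(q,\cdot)$ orthogonally onto the span of $\Phi_q$, for each $q$. Put $F^\perp=(I-\Pi)F$. The following is proved in Appendix C.

*Lemma 3:*

(a) $\|Fg_{t-1}-g_t\|_\infty\le dT\lambda^R$ for $1\le t\le T$.

(b) $\|F^\perp h\|\le T$ and $\|F^\perp h-F^\perp h'\|\le\kappa\|h-h'\|$ for all $h,h'$.

The degree $k$ does not depend on the accuracy, on $T$, or on $|Q|$. Simply discarding $F^\perp h$ would require $\lambda^k$ to be smaller than the target accuracy, and would lead to a quasi-polynomial bound. We keep this term instead.

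### C. Approximation Through Simulation

We call $h_j$ a *nested function of depth $j$* if $h_0=p_0$ and $h_i=p_i+Fh_{i-1}$ for $1\le i\le j$, where the $p_i$ are explicitly given. Let $c$ bound the time needed to evaluate a function $p_i$, to draw from $P_q$, and to apply the formula for $M$ twice to given numbers. The next lemma is proved in Appendix D.

*Lemma 4:* For every $(q,x)$ and $\eta\in(0,1)$, the value $h_j(q,x)$ can be estimated with root-mean-square (RMS) error at most $\eta$ in time $O\big(c\,(16A)^{3j}(T/\eta)^4\big)$.

Since the exponent of $1/\eta$ does not depend on $j$, we can afford a logarithmic depth.

### D. Corrected Value Iteration

Fix $\eta\in(0,1)$, and let $m$ be the least integer with $\kappa^mT\le\eta$. We construct functions $G_{t,j}$ for $0\le t\le T$ and $0\le j\le m$, starting from $G_{0,j}=0$.

At stage $t\ge1$, we use simulation to compute functions $a_{t,j}$ in the range of $\Pi$ such that

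$$\|a_{t,j}-\Pi FG_{t-1,j}\|\le\eta,\qquad 0\le j\le m. \tag{4}$$

We then define

$$G_{t,0}=a_{t,m},\qquad G_{t,j}=a_{t,m}-a_{t,j-1}+FG_{t-1,j-1}\quad(1\le j\le m). \tag{5}$$

Every level uses the best available low-degree part, $a_{t,m}$. Level $j$ takes its high-degree part from a Bellman update of level $j-1$. Only the coefficients of the $a_{t,j}$ are stored. Although $G_{t,m}$ accounts for $t$ stages, it is a nested function of depth at most $m$.

### E. Convergence Analysis

The analysis has two steps, both proved in Appendix E. We first show that the top level nearly obeys the Bellman recursion.

*Proposition 1:* If (4) holds at every stage, then $\|G_{t,m}-FG_{t-1,m}\|\le4\eta$ for $1\le t\le T$.

The $L^2$ bound derived from (3) allows these errors to grow by a factor $\sqrt A$ per stage. We show that they only add up, and that a few further updates make the error uniformly small. Let $L=\lceil\tau\ln\sigma\rceil$, and define

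$$\hat g_t=F^LG_{t-L,m}\quad(t>L),\qquad \hat g_t=F^t0\quad(t\le L). \tag{6}$$

*Proposition 2:* If (4) holds at every stage, then for $t\le T$,

$$\|\hat g_t-g_t\|_\infty\le12\,TA^L\eta+dT^2\lambda^R .$$

Combining these facts gives the following theorem, proved in Appendix F.

*Theorem 1:* Let Assumption 1 hold, and let $\gamma\in(0,1]$ and $\varepsilon,\delta\in(0,1)$. Set

$$R=\lceil\tau\ln(4dT^2/\varepsilon)\rceil,\qquad \eta=\varepsilon/(48TA^L).$$

With probability at least $1-\delta$, the stored coefficients allow $g_t(q,x)$ to be estimated with RMS error at most $\varepsilon$, for every $t\le T$ and every state $(q,x)$. Computing the coefficients, and answering each query, takes time

$$\sigma_R^{\,O(\tau\log A)}\big(NT\varepsilon^{-1}\log(2/\delta)\big)^{O(1)} .$$

Here and below, the constants in $O(\cdot)$ are absolute. Theorem 1 does not involve $D$.

### F. Policy Synthesis Algorithm

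**Algorithm 1: Corrected value iteration for the ACPC problem.**

*Input:* An AMEC, the bound $D$, and $\varepsilon,\delta\in(0,1)$.

1. Let $r$ be the indicator of $Q_\psi$. With $H$ from Lemma 2, set
$$\omega=\frac{\varepsilon}{12(D+1)},\quad\gamma=1-\frac\omega H,\quad\varepsilon_1=\frac{\omega}{4\sqrt A},\quad T=\Big\lceil\frac1{1-\gamma}\ln\frac1{\varepsilon_1(1-\gamma)}\Big\rceil .$$
2. Run (4)–(5) as in Theorem 1, with accuracy $\varepsilon_1$ and failure probability $\delta/2$.
3. Return the following policy $\mu$. In state $(q,x)$, with probability $1-\gamma$, choose uniformly from $\Gamma(q,x)$. Otherwise, query $g_T(q',x)$ afresh for each $q'\in\Gamma(q,x)$ and move to a configuration with the largest estimate.

Our main result is proved in Appendix G.

*Theorem 2:* Let Assumption 1 hold. The stationary randomized policy $\mu$ of Algorithm 1 satisfies $\phi$ with probability one. With probability at least $1-\delta$ over the computation,

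$$J_\mu(q,x)\le(1+\varepsilon)J^\star\quad\text{for all }(q,x),$$

and further queries give $J^\star$ to relative error $\varepsilon$. Let $Z=ND\varepsilon^{-1}\log(2/\delta)$. The time to compute $\mu$, to estimate $J^\star$, and to make each decision is bounded as follows.

(a) In general, it is at most $\bar\sigma^{\,O(\tau\log A+\ell\tau\log\tau)}Z^{O(1)}$.

(b) Suppose that $|\mathcal N_u(q)|\le K(u+1)^a$ for all $u$ and $q$, and that $\pi_i^{\min}\ge\pi_0$ for all $i$. Then it is at most $f(\tau,A,K,a,\pi_0)\,Z^{O(1)}$ for a computable function $f$.

*Remark 1:* Part (b) applies to a grid of rooms with $a=2$ and $K=O(\nu)$. Consider a fixed team, fixed door types, and bounded room degree, with $N$ and $D$ polynomial in $d$. For fixed $\varepsilon$ and $\delta$, both bounds are then polylogarithmic in the number of MDP states. Exact policy iteration is cubic in that number per iteration, and the simulation-based method of [1] is linear.

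### G. Related Work

The closest algorithms avoid the curse of dimensionality under different restrictions.

- Sparse sampling [7] and multilevel Picard iteration [8] apply to general MDPs, with exponents that grow with the horizon. For Lipschitz MDPs, Belomestny [9] shows that an exponent of the order of the smaller of dimension and horizon is necessary.
- Rust's method [10] is polynomial in both. Bray [11] showed that its assumptions force all but a vanishing fraction of the state variables to be nearly memoryless. Here, all $d$ doors may be persistent.
- Goldberg and Chen [12] treat optimal stopping of a general process, with an exponent that depends on the accuracy.
- Pla *et al.* [13] give an approximation scheme for independent transition tables revealed a fixed number of steps ahead.
- For routing through randomly available edges, Akrida *et al.* [14] solve the memoryless case exactly and prove #P-hardness for edges with memory three.

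Several ingredients are known. Lemma 4 is a version of multilevel estimation [15] for nested Bellman updates [8], [9]. Reference [9] also combines such lookahead with stored values, placed on a grid. The decay of high-degree terms under noise is standard [16]. Recovering strongly damped modes from the remaining ones is the idea behind inertial manifolds [17] and the recursive projection method [18]. What we add is the recursion (5), which bounds the lookahead depth over an arbitrarily long horizon, together with its analysis for the door model.

## IV. Case Study: Slowly Changing Doors

We now examine one robot in a corridor with side rooms. Each side room lies behind a door whose duty cycle changes slowly.

*Theorem 3:* Consider instances with one robot in such a floor plan, $A\le4$, $\ell=1$, identical doors satisfying Assumption 1, and a mission given by a deterministic Büchi automaton. Suppose that $\tau$, $\bar\sigma$, and $D$ are bounded by a suitable fixed polynomial in $N$. On these instances, approximating $J^\star$ within any constant factor is PSPACE-hard.

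Hence, unless BPP equals PSPACE, no algorithm can match Theorem 2(a) with a running time that is also polynomial in $\tau$.

The proof, in Appendix H, uses the interactive proof for quantified Boolean formulas [19], [20]. Interactive proofs were used for hardness of stochastic optimization in [21]. In our construction the robot is the prover and the mission automaton is the verifier. The automaton is too small to remember the random challenges, so the doors store them. The doors change asynchronously and in full view of the robot, and the protocol has to be adapted to this.

## V. Conclusion

We showed that persistent monitoring among independent doors of bounded refresh time can be solved near-optimally in time polynomial in the number of doors and in the configuration travel time $D$. We also showed that approximation becomes PSPACE-hard for slow multistate doors.

The exponents and constants are large, and we make no claim about practical performance. Our results concern optimization within an AMEC. They do not address maximizing the probability of reaching one. Assumption 1 excludes doors with forbidden transitions, including the three-state example in [1]. That case remains open, as does the case of slow two-state doors.

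## Appendix A: Proof of Lemma 1

Every state $(q',x')$ of an end component is the successor of some state of the component under a retained move. All entries of $P$ are positive, so every $(q',x'')$ is a successor under the same move. The state set is therefore $C\times X$, and maximality retains all moves into $C$.

A set $C$ defines an end component exactly when two conditions hold. First, $\Gamma(q,x)\cap C\ne\emptyset$ for all $q\in C$ and $x\in X$. Second, the graph induced on $C$ is strongly connected.

The same conditions describe the end components of a smaller MDP. Its states are the pairs consisting of $q$ and a possible status pattern of $\Lambda(q)$, and the pattern is drawn afresh and uniformly at each step. This MDP has size polynomial in $N$. Acceptance depends only on $q$, so the standard algorithm [2] applied to it returns the required sets. ∎

## Appendix B: Proof of Lemma 2

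Write $z_t$ for the state and $s=\max V-\min V$. Since $0\le V\le1/(1-\gamma)$, equation (2) has two consequences. Under any policy, $V(z_t)-t$ is a supermartingale. Under an optimal policy, $V(z_t)+t$ is a submartingale.

Consider a *virtual* system that starts at a maximizer of $V$ and acts optimally. Let $q_j$ be its configuration at step $j$. The configuration $q_1$ is deterministic.

The *real* system starts at a minimizer of $V$ and enters $q_1$ at a time $\theta$ with $\mathsf E\theta\le D$. This move is decided at time $\theta-1$, which we identify with virtual step $0$.

From then on, couple the doors using (1). At each step, each door is refreshed with probability $1/\tau$ in both systems, to a common value. Otherwise both copies move by $P_i'$, identically if they agree. The real team copies the virtual move whenever it can, and moves arbitrarily otherwise. The real doors still have kernel $P$ given the joint past, so the supermartingale property is preserved.

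Note that $L_0\le R_0$, and define two events.

- $E_1$: for each $j\le L_0$, every door in $\Lambda(q_j)$ is refreshed at step $j$.
- $E_2$: every door in $\mathcal N_{R_0}(q_1)$ is refreshed by step $L_0$, and every other door by step $R_0$.

For $j\le R_0$ we have $\Lambda(q_j)\subseteq\mathcal N_{R_0}(q_1)$. On $E=E_1\cap E_2$, the doors in $\Lambda(q_j)$ therefore agree at step $j$. By induction the configurations agree through step $R_0$, and at that step the entire states agree.

Let $\mathsf P'$ be the law under which the refreshes required by $E_1$ are forced to occur. Since $q_j$ is determined before step $j$, we have $\mathsf P(E)\ge\tau^{-\ell L_0}\mathsf P'(E_2)$. Under $\mathsf P'$, each door is refreshed at each step with conditional probability at least $1/\tau$. Thus

$$\mathsf P'(E_2)\ge1-b\lambda^{L_0}-d\lambda^{R_0}\ge\tfrac12 .$$

At step $R_0$, the expected virtual value is at least $\max V-R_0$. The real value equals the virtual value on $E$, and is at most $s$ below it otherwise. Optional stopping gives

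$$\min V\ge\max V-R_0-s\,(1-\mathsf P(E))-(D+R_0).$$

Hence $s\,\mathsf P(E)\le D+2R_0$. ∎

## Appendix C: Proof of Lemma 3

(a) Let $\mathrm{osc}_i(f)$ be the largest change in $f$ caused by changing door $i$ alone. The coupling from (1) gives $\mathrm{osc}_i(Pf)\le\lambda\,\mathrm{osc}_i(f)$. Let $u(q,i)$ be the least $u$ with $i\in\mathcal N_u(q)$, or $\infty$ if there is none. We claim that

$$\mathrm{osc}_i\big(g_t(q,\cdot)\big)\le T\lambda^{u(q,i)} .$$

This is clear when $t=0$ or $u(q,i)=0$. Otherwise, $\Gamma(q,x)$ does not depend on door $i$, and $u(q',i)\ge u(q,i)-1$ for all $q'\in\Gamma(q)$. By induction, $\mathrm{osc}_i(Mg_{t-1}(q,\cdot))\le T\lambda^{u(q,i)-1}$. Applying $P$ proves the claim.

The function $Fg_{t-1}(q,\cdot)$ is obtained from $g_t(q,\cdot)$ by averaging out the doors outside $\mathcal N_R(q)$. This changes it by at most $dT\lambda^R$.

(b) Decompose $L^2(\pi)$ orthogonally as $\bigoplus_I\mathcal H_I$ over the sets $I$ of doors. Here $\mathcal H_I$ is the tensor product of the mean-zero functions of the doors in $I$ and the constant functions of the others.

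By (1), $P_i$ acts on mean-zero functions as $\lambda P_i'$, and so has norm at most $\lambda$ on them. Therefore $P_q$ maps each $\mathcal H_I$ into itself. Its norm there is at most $\lambda^{|I|}$ if $I\subseteq\mathcal N_R(q)$, and is zero otherwise.

The family $\Phi_q$ spans the spaces $\mathcal H_I$ with $I\subseteq\mathcal N_R(q)$ and $|I|\le k$. So $(I-\Pi)P_q$ has norm at most $\lambda^k\le(4A)^{-2}$. The two claims follow from $0\le Mh\le T$, from (3), and from $(4A)^{-2}\sqrt A\le\kappa$. ∎

## Appendix D: Proof of Lemma 4

We define estimators $Z_{i,s}(q,x)$ of $h_i(q,x)$ for integers $s\ge0$. Let $Z_{0,s}=p_0$.

For $i\ge1$ and $u\ge0$, let $W_u(y)$ be obtained by applying the formula for $M$ at $(q,y)$ to fresh calls of $Z_{i-1,u}(q',y)$, for $q'\in\Gamma(q,y)$. Let $W_{-1}=0$. With independent draws $Y_{u,v}\sim P_q(x,\cdot)$, set

$$Z_{i,s}(q,x)=p_i(q,x)+\sum_{u=0}^s\frac1{8^{s-u}}\sum_{v=1}^{8^{s-u}}\big[W_u(Y_{u,v})-W_{u-1}(Y_{u,v})\big].$$

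We claim that the RMS error is at most $b_i2^{-s}$ at every state, where $b_i=T(19A)^{i/2}$. This is trivial for $i=0$.

By induction and (3), $W_u(y)$ estimates $Mh_{i-1}(q,y)$ with RMS error at most $\sqrt A\,b_{i-1}2^{-u}$. This also holds for $u=-1$, because $0\le Mh_{i-1}\le T$. The expectations telescope, so the bias of $Z_{i,s}$ is at most $\sqrt A\,b_{i-1}2^{-s}$. The bracketed terms are independent, so the variance is at most

$$\sum_{u=0}^s8^{u-s}\cdot9Ab_{i-1}^24^{-u}\le18Ab_{i-1}^24^{-s}.$$

Adding the squared bias proves the claim.

Suppose that $Z_{i-1,u}$ costs at most $c_{i-1}16^u$, where $c_{i-1}\ge c$. Then $Z_{i,s}$ costs at most

$$c+\sum_{u=0}^s8^{s-u}\big(c+2Ac_{i-1}16^u\big)\le6Ac_{i-1}16^s .$$

So we may take $c_j=c(6A)^j$. For the least $s$ with $b_j2^{-s}\le\eta$, the cost is at most $16c\,(6\cdot19^2A^3)^j(T/\eta)^4$. Finally, $6\cdot19^2<16^3$. ∎

## Appendix E: Proofs of Propositions 1 and 2

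*Proof of Proposition 1:* Put $e_{t,j}=\Pi FG_{t-1,j}-a_{t,j}$, so that $\|e_{t,j}\|\le\eta$. For $t,j\ge1$, equation (5) reads

$$G_{t,j}=a_{t,m}+F^\perp G_{t-1,j-1}+e_{t,j-1}.$$

For $0\le j<m$, let $\Delta_j=\max_{0\le t\le T}\|G_{t,j+1}-G_{t,j}\|$. The term $a_{t,m}$ cancels in these differences. Lemma 3(b) therefore gives

$$\Delta_0\le T+\eta,\qquad\Delta_j\le\kappa\Delta_{j-1}+2\eta .$$

It follows that $\Delta_j\le\kappa^jT+4\eta$. Since $FG_{t-1,m}=a_{t,m}+e_{t,m}+F^\perp G_{t-1,m}$, we have

$$G_{t,m}-FG_{t-1,m}=F^\perp G_{t-1,m-1}-F^\perp G_{t-1,m}+e_{t,m-1}-e_{t,m}.$$

The norm of the right-hand side is at most $\kappa\Delta_{m-1}+2\eta\le\kappa^mT+3\eta\le4\eta$. ∎

*Proof of Proposition 2:* For $f\ge0$, define

$$(\mathcal Kf)(q,\cdot)=P_q\Big[\max_{q'\in\Gamma(q)}f(q',\cdot)\Big].$$

This operator is monotone and subadditive, and it fixes constants. In particular it does not increase $\|\cdot\|_\infty$. By (3), $|Fh-Fh'|\le\mathcal K|h-h'|$.

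We first show that

$$\|\mathcal K^Lf\|_\infty\le3A^L\|f\|. \tag{7}$$

Replacing each maximum by a sum bounds $\mathcal K^Lf(q,x)$ by

$$\sum_{q=q_0\to q_1\to\dots\to q_L}\big(P_{q_0}P_{q_1}\cdots P_{q_{L-1}}f(q_L,\cdot)\big)(x).$$

There are at most $A^L$ paths. For a fixed path, row $x$ of the product of kernels is a product measure. Its factors are $P_i^L(x_i,\cdot)$ for some of the doors in $\mathcal N_R(q)$, and $\pi_i$ for all other doors.

By (1), $P_i^L(x_i,\cdot)\le(1+\lambda^L/\pi_i^{\min})\,\pi_i$. The product measure is thus at most $\exp(\lambda^L\sigma)\,\pi\le3\pi$. Each path contributes at most $3\|f\|$, which proves (7).

Now let $\xi_t=|G_{t,m}-FG_{t-1,m}|$ and $\zeta=dT\lambda^R$. By Lemma 3(a),

$$|G_{t,m}-g_t|\le\xi_t+\mathcal K|G_{t-1,m}-g_{t-1}|+\zeta .$$

Iterate this inequality, and then apply the $L$ updates in (6), which have no residual term. We obtain

$$|\hat g_t-g_t|\le\sum_{s=1}^{t-L}\mathcal K^{\,t-L-s}\,\mathcal K^L\xi_s+t\zeta ,$$

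where the sum is empty if $t\le L$. By (7) and Proposition 1, each summand is at most $12A^L\eta$. ∎

## Appendix F: Proof of Theorem 1

Suppose that (4) holds at every stage. With the stated parameters, Proposition 2 gives $\|\hat g_t-g_t\|_\infty\le\varepsilon/2$. The function $\hat g_t$ is nested of depth at most $m+L$. We answer a query by applying Lemma 4 to it with accuracy $\varepsilon/2$.

It remains to obtain (4). For $\chi\in\Phi_q$, the coefficient of $\chi$ in $\Pi FG_{t-1,j}(q,\cdot)$ is

$$\mathsf E\big[\chi(Y)\,(MG_{t-1,j})(q,Y')\big],\qquad Y\sim\pi,\quad Y'\sim P_q(Y,\cdot).$$

It suffices to estimate each coefficient to within $\eta\sigma^{-k/2}$.

Replace the values of $G_{t-1,j}$ inside $M$ by estimates from Lemma 4 with RMS error $\eta\sigma^{-k/2}/(2\sqrt A)$. Since $\mathsf E|\chi(Y)|\le1$, this introduces a bias of at most $\eta\sigma^{-k/2}/2$. Because of the clipping, each sample is bounded in absolute value by $T\sigma^{k/2}$.

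There are at most $n_c=|Q|\sigma^kT(m+1)$ coefficients. Apply Hoeffding's inequality conditionally on the earlier stages, and take a union bound. It follows that $O(T^2\sigma^{2k}\eta^{-2}\log(2n_c/\delta))$ samples per coefficient give (4) at all stages with probability at least $1-\delta$.

For the running time, note that

$$(16A)^m\le16AT/\eta,\qquad(16A)^L\le16A\,\sigma^{\tau\ln(16A)},\qquad\sigma^k=\sigma^{O(\tau\log A)} .$$

Also $1/\eta=48TA^L/\varepsilon$ and $c\le\sigma^kN^{O(1)}$. The total time is a fixed polynomial in these quantities, $N$, and $\log(2/\delta)$. ∎

## Appendix G: Proof of Theorem 2

Let $V$ and $g$ be as in (2), and put $\bar\rho=(1-\gamma)\max V$.

*Lower bound on $J^\star$.* Under any policy, $\mathsf E\,r(q_t)\le\mathsf E[V(z_t)-\gamma V(z_{t+1})]$. Summing over time gives $\mathsf EC_t\le(t+1)\bar\rho+\max V+1$. Jensen's inequality then gives $J^\star\ge1/\bar\rho$.

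*Lower bound on $\bar\rho$.* Let $v=\min V$. Steering to a configuration in $Q_\psi$ and using Jensen's inequality gives $v\ge\gamma^D(1+\gamma v)$. We have $\gamma^D\ge1/2$ and $1-\gamma^{D+1}\le(D+1)(1-\gamma)$. Hence

$$\bar\rho\ge(1-\gamma)v\ge\frac1{2(D+1)},\qquad\text{so that}\qquad\omega\le\frac{\varepsilon\bar\rho}6 .$$

*The policy.* Under $\mu$, every available move has positive probability. The induced chain is irreducible, so $\phi$ holds with probability one.

Let $\rho_\mu>0$ be the stationary probability of $Q_\psi$. Then $C_t/(t+1)\to\rho_\mu$ almost surely. Moreover, $\mathsf P(C_t<\rho_\mu t/2)$ decays exponentially in $t$, as for any finite irreducible chain. Since $C_t\ge1$, it follows that $J_\mu=1/\rho_\mu$ from every state.

Assume that step 2 of Algorithm 1 succeeds. The choice of $T$ gives $\|g-g_T\|_\infty\le\gamma^T/(1-\gamma)\le\varepsilon_1$. Each query therefore estimates $g$ with RMS error at most $2\varepsilon_1$.

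Relative to $\max_{q'\in\Gamma(q,x)}g(q',x)$, the greedy choice loses at most $2\sqrt A\cdot2\varepsilon_1=\omega$ in expectation. By Lemma 2, the uniform choice adds at most $(1-\gamma)H=\omega$. So, under $\mu$,

$$V(z_t)\le r(q_t)+\gamma\,\mathsf E[V(z_{t+1})\mid z_t]+2\omega .$$

Averaging under the stationary law and using Lemma 2 again gives

$$\rho_\mu\ge(1-\gamma)\min V-2\omega\ge\bar\rho-3\omega\ge(1-\varepsilon/2)\bar\rho .$$

Hence $J_\mu\le(1+\varepsilon)J^\star$. Letting $\varepsilon\to0$ also shows that $1/J^\star$ equals the supremum, over all policies, of the long-run expected frequency of visits to $Q_\psi$.

*The estimate.* At any state, $(1-\gamma)g\in[\bar\rho-\omega,\bar\rho]$. With probability at least $1-\delta/2$, the median $\tilde g$ of $O(\log(2/\delta))$ queries is within $4\varepsilon_1\le\omega$ of $g$. Then $(1-\gamma)\tilde g$ is within $\varepsilon\bar\rho/3$ of $\bar\rho$. Since $1/J^\star\in[(1-\varepsilon/2)\bar\rho,\bar\rho]$, the number $1/((1-\gamma)\tilde g)$ approximates $J^\star$ to relative error $\varepsilon$.

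*Running time.* We have $T=(HDA/\varepsilon)^{O(1)}$. In general $H\le D\,\bar\sigma^{O(\ell\tau\log\tau)}$ and $\sigma_R\le\bar\sigma$, so Theorem 1 gives (a).

For (b), we may take $\ell\le K$. Let $f$ denote a computable function of $(\tau,A,K,a,\pi_0)$ that may change between occurrences. We use the inequality $(\ln y)^c\le c^cy$, valid for $y\ge1$ and $c>0$.

Since $b\le K(R_0+1)^a$, we obtain $H\le fD(\ln4d)^f\le fDd$. With $y=4ND/\varepsilon$, it follows that $T\le fy^{O(1)}$ and $R\le f\ln y$. Finally, $\sigma_R\le2+K(R+1)^a/\pi_0$, so

$$\sigma_R^{O(\tau\log A)}\le f(\ln y)^f\le fy .$$

Theorem 1 now gives (b). ∎

## Appendix H: Proof of Theorem 3

Symbols introduced in this appendix are local to it.

*Arithmetization.* We reduce from quantified Boolean formulas in conjunctive normal form with $d$ variables, each occurring at most three times. This restriction is PSPACE-complete: replace the occurrences of a variable by innermost existential copies, tied to it by a cycle of implications.

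We use the following construction of Shen [20]. Over any prime field $\mathbb F_p$, there are polynomials $\Psi_0,\dots,\Psi_m$ in $d$ variables, with $m\le d(d+1)$, that have these properties.

- Each $\Psi_s$ has degree at most three in each variable.
- $\Psi_0$ is the constant $1$ if the formula is true, and $0$ otherwise.
- $\Psi_m$ is the product of the arithmetized clauses.
- For each $s\ge1$ there are an explicit index $i_s$ and operator $O_s$ with $\Psi_{s-1}(z)=O_s(f,z_{i_s})$. Here $f$ is $\Psi_s$ viewed as a polynomial in variable $i_s$, with the other variables fixed at $z$.

The value $O_s(f,a)$ is one of

$$f(0)f(1),\qquad1-(1-f(0))(1-f(1)),\qquad(1-a)f(0)+af(1).$$

*Doors.* A door state consists of a symbol in $\{1,\dots,2p\}$ and a counter in $\{0,\dots,2p\}$. The symbol encodes a *value* in $\mathbb F_p$ and a flag, which is *idle* or *alert*. The door is open when the counter is zero. A positive counter decreases by one at each step, and a zero counter is set to the current symbol.

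At each step the door *rings* with probability $\alpha$. A ring makes an idle door alert without changing its value. An alert door is *released* with probability $\beta$ per step. It then becomes idle with a uniformly random value.

Finally, with probability $\vartheta$, the whole step is replaced by a *reset* to a uniformly random state. Assumption 1 holds with $\tau=|S_i|/\vartheta$, and $\pi_i^{\min}\ge\vartheta/|S_i|$.

*Floor plan.* The corridor has rooms $c_0,\dots,c_{d+2}$. For $1\le i\le d$, door $i$ joins $c_i$ to a side room. All moves take one step, and each room has its own label. The robot may stay voluntarily only in $c_0$. Elsewhere it stays only by trying a closed door. The task $\psi$ holds only in $c_{d+2}$.

To *read* door $i$, the robot tries it until it enters the side room, and then tries it until it returns. In the absence of resets, this takes $O(p)$ steps, and the time spent inside reveals the symbol at the moment of entry. To *send* a bit, the robot steps left or right along the corridor and comes back.

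*Mission.* The automaton prescribes every control except the bits sent, and it enters a rejecting sink after any deviation. It accepts when $c_{d+2}$ is visited infinitely often outside the sink.

A *trial* starts in $c_0$ with a wait of $W$ steps. The test below is then run with a time limit of $W$ steps. The robot visits $c_{d+2}$ once if the test succeeds, and then returns to $c_0$ in either case.

The test stores an index $s$ and a value $v$, initially $0$ and $1$. They represent the claim $\Psi_s(z)=v$, where $z$ is the vector of current door values. While $s<m$, the doors are read cyclically. When door $i$ is found alert with value $a$, the following round takes place.

1. The robot sends a polynomial $f$ of degree at most three.
2. If $i=i_{s+1}$, the automaton checks that $O_{s+1}(f,a)=v$ and increments $s$. Otherwise, it checks that $f(a)=v$.
3. Door $i$ is read repeatedly until it is idle, with some value $a'$. Then $v$ is set to $f(a')$.

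Once a round ends with $s=m$, the automaton evaluates $\Psi_m(z)$ clause by clause, reading one door per literal. The test succeeds if the result is $v$. A failed check, an invalid reading or message, or expiry of the time limit causes failure. The automaton stores only a constant number of field elements and counters. Its size is therefore polynomial in $p$, $W$, and the formula size.

Fix a small constant $\delta\le1/12$. To keep $D$ small, we let the robot choose a *jump* in place of any trial, by sending a bit. In a jump, it waits $\lceil W/\delta\rceil$ steps and sends the name of any configuration of the trial routine. It is then led to the corresponding room, and the routine resumes from that configuration.

The reachable configurations outside the sink form the unique reachable AMEC. From each of them, the robot returns to $c_0$ in polynomial expected time, since the expected wait at a door is $O(p)$. Each of them can then be reached in polynomial expected time, during or at the end of a jump. So $D$ is polynomial.

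*Parameters.* Choose the following numbers in order:

$$y=\lceil m(m+1)/\delta\rceil,\qquad B=\lceil2dy/\delta\rceil,\qquad p\text{ prime with }3B/\delta\le p=O(B/\delta).$$

Let $w$ be a polynomial bound on the total time needed, without resets, for two scans of the doors, one message, the final evaluation, and two traversals of the corridor. Set

$$\beta=\frac\delta{Bw},\qquad w'=\Big\lceil\frac{B+d}{\delta\beta}\Big\rceil .$$

Let $W$ be the least multiple of $m+1$ that is at least $8d^2y^2w'/\delta$. Finally, set $\alpha=y/W$ and $\vartheta=\delta/(2dW)$. All these numbers, and the inverses of $\alpha,\beta,\vartheta$, are polynomially bounded.

Measure time from the start of a trial, and consider the following conditions on the doors.

1. No reset occurs in the first $2W$ steps.
2. At most $B$ rings occur in these steps.
3. Each alert caused by one of the first $B$ rings lasts more than $w$ and at most $w'$ steps. Each alert present at time $0$ ends by time $w'$.
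4. The rings in these steps are more than $2w'$ apart, and none occurs in $[W-w',W]$.
5. For each $s\le m$, door $i_s$ rings in the $s$th of $m+1$ equal subintervals of $(W,2W]$.

Given any history before the trial, union bounds and Markov's inequality bound the probabilities of the corresponding failures by

$$2dW\vartheta,\qquad\frac{2dy}B,\qquad B\beta w+\frac{B+d}{\beta w'},\qquad\frac{8d^2y^2w'}W,\qquad me^{-y/(m+1)} .$$

Their sum is at most $6\delta$.

Under conditions 1–4, all doors are idle at time $W$, and afterward alerts occur one at a time. Until the test ends, each alert is detected, and its polynomial is received, before its release. The round, and the final evaluation if it follows, ends before the next ring unless time runs out. Thus, during a round only the value of the alert door changes, and no value changes between rounds or during the final evaluation.

In a round for door $i$, let $f^*$ be the true polynomial in variable $i$. It is the restriction of $\Psi_s$ for the value of $s$ after step 2 of the round, with the other variables fixed at their current values.

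*True formulas.* The robot sends $f^*$ in every round. Under conditions 1–4, every claim is true and every check passes. Under condition 5, the index reaches $m$ in time, because $W/(m+1)\ge2w'$. Each trial thus succeeds with conditional probability at least $1/2$, and its conditional expected length is at most $3W$. The frequency of visits to $c_{d+2}$ is at least $1/(6W)$. By the identity for $1/J^\star$ in Appendix G, $J^\star\le6W$.

*False formulas.* The initial claim is false. Under conditions 1–4, the test can succeed only if some round turns a false claim into a true one. In that round, passing the check forces $f\ne f^*$, and the new value must satisfy $f(a')=f^*(a')$.

Both polynomials are determined before the release, and $a'$ is uniform given the past. So this event has conditional probability at most $3/p$ at each release. A union bound over the first $B$ releases after time $W$ gives at most $3B/p\le\delta$.

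Under any policy, a trial therefore succeeds with conditional probability at most $7\delta$, and it takes at least $W$ steps. A jump, together with the resumed routine, takes at least $W/\delta$ steps and yields at most one visit. The frequency of visits is at most $8\delta/W$, and so $J^\star\ge W/(8\delta)$.

The two cases differ by the factor $1/(48\delta)$, and $\delta$ can be any small constant. ∎
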